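# How far can a possibility distribution be split? The complexity of possibilistic trees

Claude

*Autonomous unpublished manuscript*

## Abstract

De Campos and Huete proposed to store a possibility distribution by splitting it into two conditionally independent components, splitting these in turn, and keeping only the leaves of the resulting *possibilistic tree*. We ask how hard it is to minimize the *width* of this tree, that is, the number of variables in its largest leaf. For distributions given by the list of their possible configurations, the answer depends on the size allowed for the conditioning sets. If they have at most one variable, any process that goes on until no split remains is optimal, and the problem is polynomial. For any larger fixed bound the decision problem is NP-complete. With no bound it is PSPACE-complete, and it is even PSPACE-hard to distinguish width 2 from width nearly $n/2$, where $n$ is the number of variables. These reductions use domains of polynomial size. With at most eight values per variable, it remains PSPACE-hard to distinguish logarithmic from linear width. We also exhibit distributions that can be split into two-dimensional marginals, but only by means of exponentially many different steps. The complexity results and the size bound hold for probability distributions and database relations too.

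## 1. Introduction

A large body of uncertain knowledge becomes manageable when it can be broken into small pieces without loss, and conditional independence tells us where it can be broken. In possibility theory, de Campos and Huete [3, Section 5.1] turned this idea into a storage method. When two groups of variables are independent given a third, the joint distribution is replaced by two marginals, and the same is then attempted with each marginal. The authors describe the step for one conditioning variable and observe that a set of variables may be used instead. They take the independence relationships to be used as given. In general, however, many splits are available, and an unfortunate choice may block further progress. Our aim is to determine how difficult it is to choose well.

Recursive splitting also appears in database normalization [7], in the learning of probabilistic and causal structures [12, 15], and in knowledge representation [10]. The complexity results closest to our question concern other representations. Dechter [5] gave an efficient algorithm for decomposing a relation into a tree of binary relations, and Kenig et al. [11] study the discovery of acyclic schemes from data. Chickering, Meek and Heckerman [4] proved that finding a smallest Bayesian network is NP-hard, even with an independence oracle. Gottlob [8], settling a conjecture of Dechter and Pearl [6], proved that for every fixed $k\ge2$ it is coNP-complete to decide whether a listed relation is the join of its projections on at most $k$ variables. We know of no earlier classification for recursive splitting itself.

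Possibilistic trees lie between the last two representations. A network with small parent sets gives a tree with small leaves, and such a tree gives a factorization into small marginals. For a listed distribution and a fixed size bound, the existence of the network is a question in NP, and the existence of the factorization is a question in coNP. We shall see that the intermediate question is PSPACE-complete.

Section 2 states the problem, and Section 3 develops tools for building distributions with prescribed splits. Section 4 contains the classification, in Propositions 8, 9 and 13. In Section 5 we draw the consequences for storage and for other formalisms. Some concluding remarks are made in Section 6.

## 2. Possibilistic trees

Let $V$ be a set of $n$ variables with finite domains. A possibility distribution $\pi$ assigns a degree in $[0,1]$ to each configuration of $V$, the largest degree being 1. Marginals are obtained by maximization. We often write unions of sets of variables by juxtaposition, and identify a variable with its singleton. For disjoint $X,Y,Z\subseteq V$, put

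$$I(X\mid Z\mid Y)\iff \pi(xyz)=\pi(xz)\wedge\pi(yz)\quad\text{for all }x,y,z.$$

This is the relationship H2 of [3], in the form given by Proposition 5 of that paper. It holds trivially when $X$ or $Y$ is empty. By [3, Proposition 7], it satisfies:

- **A2 (Symmetry).** $I(X\mid Z\mid Y)\Rightarrow I(Y\mid Z\mid X)$.
- **A3 (Decomposition).** $I(X\mid Z\mid YW)\Rightarrow I(X\mid Z\mid Y)$.
- **A4 (Weak union).** $I(X\mid Z\mid YW)\Rightarrow I(X\mid ZY\mid W)$.
- **A5 (Contraction).** $I(X\mid Z\mid Y)$ and $I(X\mid ZY\mid W)\Rightarrow I(X\mid Z\mid YW)$.

Symmetry will be used without mention.

**Definition 1.** A *split* of $S\subseteq V$ is a partition $(L,K,R)$ of $S$ such that $L,R\neq\emptyset$ and $I(L\mid K\mid R)$. The set $K$, which may be empty, is its *separator*.

**Definition 2.** A *possibilistic tree* for $\pi$ is a binary tree whose nodes are labelled by sets of variables. The root is $V$, and each internal node $S$ has children $LK$ and $KR$ for some split $(L,K,R)$ of $S$. The *width* of the tree is the largest size of a leaf. The tree is *$s$-bounded* if all its separators have at most $s$ variables. For $s\in\{1,2,\dots,\infty\}$, we denote by $\mathrm{wd}_s(\pi)$ the least width of an $s$-bounded tree.

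The distribution is the minimum of its marginals on the leaves [3, Proposition 15], so only their tables need to be stored.

**Example 1.** Let $t_1,\dots,t_4$ be binary variables with an even sum, and let $h$ record the vector $(t_1,\dots,t_4)$. Give degree 1 to these eight configurations and degree 0 to the others. Using $h$ repeatedly as separator, we reach the leaves $\{h,t_i\}$, so width 2 is attainable. But $(h,\,t_2t_3t_4,\,t_1)$ is also a split, and its child $\{t_1,t_2,t_3,t_4\}$ has no split at all.

A *row* is a configuration of positive degree. Throughout the paper, a distribution is given by its domains and the list of its rows, with rational degrees. We study the following problem.

> $\mathrm{WIDTH}_s$: given $\pi$ and an integer $k$, is $\mathrm{wd}_s(\pi)\le k$?

Independence can be tested in polynomial time, because $I(X\mid Z\mid Y)$ is equivalent to this *mixing condition*: for any rows $r,r'$ that agree on $Z$, some row of degree at least $\pi(r)\wedge\pi(r')$ agrees with $r$ on $XZ$ and with $r'$ on $Y$. A distribution is *crisp* if all its rows have degree 1.

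**Proposition 1.** *$\mathrm{WIDTH}_\infty$ belongs to PSPACE. For each fixed finite $s$, $\mathrm{WIDTH}_s$ belongs to NP.*

**Proof.** A set can be reduced to width at most $k$ if and only if it has at most $k$ variables, or it has a split whose two children can be so reduced. This recursion has depth at most $n$ and can be evaluated in polynomial space.

Let $s$ be finite, and call a node *large* if it has more than $s$ variables. In an $s$-bounded tree, the subtree of a large node $S$ contains at most $2(|S|-s)-1$ large nodes. This follows by induction, since each child is smaller than $S$ and their sizes add up to at most $|S|+s$. The subtree of any other node has depth less than $s$. So the tree has $O(2^sn)$ nodes, and it can be guessed and checked. □

## 3. Distributions with prescribed splits

Our lower bounds use crisp distributions assembled from small parts. Two-row relations and unions over disjoint domains are classical devices in dependency theory [2, 13]. We combine them with the distribution of Example 1.

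**Definition 3.** Let $T,A\subseteq V$ be disjoint, with $|T|\in\{2,4\}$. The *module* $\Gamma(T,A)$ is the crisp distribution with one row for each $\xi\in\{0,1\}^T$ of even sum. In this row each $t\in T$ takes the value $\xi_t$, each $a\in A$ takes the value $\xi$, and all the other variables take the value 0.

If $|T|=2$, there are two rows, and they differ exactly on $D=T\cup A$. Up to the names of the values, the module then depends only on $D$, and we denote it by $\Delta(D)$.

**Proposition 2.** *Let $L,K,R$ be disjoint, and let $S=LKR$.*

*(a) $I(L\mid K\mid R)$ fails in $\Gamma(T,A)$ if $T\subseteq S$, $A\cap S=\emptyset$, and $T$ meets both $L$ and $R$.*

*(b) It holds in $\Gamma(T,A)$ in each of the following cases:*

1. *$K$ meets $A$, or $|T-K|\le1$;*
2. *$T\cup A$ is disjoint from $L$ or from $R$;*
3. *$A\cap S=\emptyset$ and $T\not\subseteq S$.*

*(c) It fails in $\Delta(D)$ if and only if $D$ meets both $L$ and $R$ and is disjoint from $K$.*

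**Proof.** (a) Take $t\in T\cap L$ and $t'\in T\cap R$. The row with $\xi=0$ and the row in which $\xi$ has ones exactly at $t,t'$ agree on $K$. Mixing them gives a vector of odd sum on $T$.

(b) In case 1, the values on $K$ determine the row. In case 2, one of $L,R$ is constant. In case 3, the variables of $T\cap S$ take all combinations of values equally often, and the rest of $S$ is constant.

(c) Apply the mixing condition to the two rows. □

**Definition 4.** The *sum* of the crisp distributions $\pi_1,\dots,\pi_M$ on $V$, where $M\ge2$, is obtained by replacing each value $x$ in the rows of $\pi_j$ by the tagged value $(j,x)$, and collecting all the rows.

**Proposition 3.** *Let $L,R\ne\emptyset$. Then $I(L\mid K\mid R)$ holds in a sum if and only if $K\neq\emptyset$ and it holds in every summand.*

**Proof.** If $K$ is empty, mixing rows of different summands produces two different tags, which no row contains. If $K$ is not empty, two rows that agree on $K$ have the same tag, and so does any row that mixes them. □

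**Definition 5.** In a sum of modules, $W\subseteq S$ is a *knot* of $S$ if any two distinct variables of $W$ belong to the set $T$ of some summand $\Gamma(T,A)$ with $T\subseteq W$ and $A\cap S=\emptyset$.

**Proposition 4.** *If a node of a possibilistic tree has a knot $W$, then the tree has width at least $|W|$.*

**Proof.** By Propositions 2(a) and 3, $W$ cannot meet both $L$ and $R$ in a split of that node. Hence $W$ is contained in a child, and it is a knot of this child. Continuing in this way, we reach a leaf containing $W$. □

**Proposition 5.** *From a crisp distribution $\pi$ we can construct in polynomial time a crisp distribution $\pi'$ such that $\mathrm{wd}_{s+1}(\pi')=\mathrm{wd}_s(\pi)+1$ for all $s$, including $s=\infty$.*

**Proof.** Take a new variable $u$. Let $\pi'$ be the sum of $\pi$, extended by a constant value of $u$, and the modules $\Delta(\{u,v\})$ for $v\in V$. These modules force $u$ into the separator of every split of a set containing $u$. Moreover, $(L,Ku,R)$ is a split for $\pi'$ exactly when $(L,K,R)$ is a split for $\pi$. So the trees for $\pi'$ are those for $\pi$, with $u$ added to every node and separator. □

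## 4. The minimum width problem

### 4.1. Separators with at most one variable

In this case the phenomenon of Example 1 does not occur. The result resembles the invariance of the largest node size in hinge decompositions of hypergraphs [9], but its proof uses only A2–A5.

**Definition 6.** A nonempty set of variables is *prime* if it has no split whose separator has at most one variable. A set $A\subseteq S$ is *anchored* in $S$ if there is a partition $\{S_a:a\in A\}$ of $S$ such that

$$a\in S_a\quad\text{and}\quad I(S_a-a\mid a\mid S-S_a)\qquad\text{for all }a\in A.$$

**Proposition 6.** *Every leaf of a 1-bounded tree is anchored in $V$.*

**Proof.** A leaf $A$ is anchored in itself. Suppose that it is anchored, with parts $S_a$, in the child $S'=LK$ of a node split as $(L,K,R)$. Since $|K|\le1$, we can choose $a$ with $K\subseteq S_a$. We show that adding $R$ to $S_a$ anchors $A$ in the parent node.

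Put $O=S'-S_a$. From $I(R\mid K\mid L)$, A4 gives $I(O\mid S_a\mid R)$. Together with $I(O\mid a\mid S_a-a)$, A5 gives $I(O\mid a\mid (S_a-a)R)$.

For $b\ne a$, put $X=S_b-b$. Now A4 gives $I(X\mid S'-X\mid R)$. Together with $I(X\mid b\mid S'-S_b)$, A5 gives $I(X\mid b\mid (S'-S_b)R)$. □

**Proposition 7.** *Let $A$ be prime and anchored in $S$, and let $(L,K,R)$ be a split of $S$ with $|K|\le1$. Then some prime set of size $|A|$ is anchored in $LK$ or in $KR$.*

**Proof.** If $A$ is contained in one of the children, it is anchored there by A3. Otherwise $A$ meets both $L$ and $R$. We cannot have $K\subseteq A$, since A3 would then give a split of $A$. So $K=\{v\}$ with $v\notin A$. Let $v\in S_a$, assume by symmetry that $a\in L$, and put $E=A-a$. Anchoring gives $I(E\mid a\mid v)$.

For disjoint $X,Y\subseteq E$, we have

$$I(X\mid v\mid aY)\ \Rightarrow\ I(X\mid a\mid Y).\tag{1}$$

Indeed, A4 gives $I(X\mid av\mid Y)$. Combining this with $I(X\mid a\mid v)$ by A5, and applying A3, proves (1).

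Apply (1) to $X=E\cap R$ and $Y=E\cap L$. As $A$ is prime and $X\ne\emptyset$, the set $Y$ must be empty. Therefore $E\subseteq R$, and so $I(E\mid v\mid a)$. We claim that $A'=Ev$ is the required set.

*The set $A'$ is anchored in $KR$.* Intersect the parts $S_b$ with $KR$. For $b\in E$, the condition follows from A3. For the part containing $v$, put $W=S_a\cap R$ and $O=R-S_a$. From $I(O\mid a\mid vW)$ we get $I(O\mid av\mid W)$. The split gives $I(O\mid v\mid a)$, so A5 and A3 yield $I(O\mid v\mid W)$.

*The set $A'$ is prime.* Suppose that $(X,Z,Y)$ is a split of $A'$ with $|Z|\le1$. By symmetry there are two cases.

1. $Z=\{v\}$. From $I(E\mid v\mid a)$ we get $I(X\mid vY\mid a)$, and A5 gives $I(X\mid v\mid aY)$. By (1), $(X,a,Y)$ is a split of $A$.
2. $v\in X$. From $I(E\mid v\mid a)$ we get $I(Y\mid ZX\mid a)$, and A5 gives $I(Y\mid Z\mid Xa)$. By A3, $((X-v)a,Z,Y)$ is a split of $A$.

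Both cases contradict the primality of $A$. □

**Proposition 8.** *Every 1-bounded tree whose leaves are prime has width $\mathrm{wd}_1(\pi)$. Such a tree can be constructed in polynomial time.*

**Proof.** Let $A$ be a largest leaf of such a tree. By Proposition 6, it is anchored in $V$. Applying Proposition 7 repeatedly down any other 1-bounded tree, we reach a leaf with at least $|A|$ variables. This proves the first assertion.

A 1-bounded tree has $O(n)$ nodes, and each node $S$ has at most $n+1$ candidate separators. So it suffices to find a split of $S$ with a given separator $K$, whenever one exists. We use the idea of the dependency basis [1, 7].

For $U\subseteq S-K$, call $F\subseteq U$ a *factor* of $U$ if $I(F\mid K\mid U-F)$. By A3, a factor of $U$ intersects any $U'\subseteq U$ in a factor of $U'$. By A4 and A5, a factor of a factor of $U$ is a factor of $U$. Hence the factors of $U$ are closed under intersection and complement, and the minimal nonempty ones, called *atoms*, partition $U$.

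The same two facts show that the atoms of $Ux$ not containing $x$ are exactly the atoms of $U$ that are factors of $Ux$. Adding one variable at a time, we therefore obtain the atoms of $S-K$ with $O(n^2)$ independence tests. The desired split exists if and only if there are at least two atoms, and then any atom can serve as $L$. □

### 4.2. Separators of bounded size

**Proposition 9.** *For every fixed finite $s\ge2$, $\mathrm{WIDTH}_s$ is NP-complete. It is NP-hard already for crisp distributions and $k=s$.*

**Proof.** By Propositions 1 and 5, it suffices to prove hardness for $s=k=2$. Take a formula in conjunctive normal form with $m\ge1$ propositional variables and at least two clauses, all of them nonempty. For $t\le m$, let $A_t$ consist of the two literals of the $t$-th variable. Let $A_{m+1},\dots,A_r$ be the clauses, regarded as sets of literals.

The variables of $\pi$ are the $2m$ literals, two *centres* $f,g$, and the members of a sequence called the *spine*:

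$$z_1,y_1,w_1,\ z_2,y_2,w_2,\ \dots,\ z_r,y_r,w_r,\ z_{r+1}.$$

Let $\pi$ be the sum of the modules $\Delta(D)$, where $D$ ranges over the following sets, called *links*:

- each pair of consecutive members of the spine;
- $\{z_t,g\}$ for $t\le r+1$, $\{y_t,f\}$ for $t\le r$, and $\{z_{r+1},f\}$;
- $\{w_t,x\}$ for $t\le m$ and $x\in A_t$;
- $D_t=\{w_t,g\}\cup A_t$ for $t\le r$.

By Propositions 2(c) and 3, a partition $(L,K,R)$ with $L,R\ne\emptyset$ is a split if and only if $K\neq\emptyset$ and every link meeting both $L$ and $R$ also meets $K$. We prove that $\mathrm{wd}_2(\pi)\le2$ if and only if the formula is satisfiable.

*Sufficient condition.* Fix a satisfying assignment. To *detach $v$ along $K$* means to split the current node $S$ as $(v,K,S-Kv)$ and continue with $S-v$. This is valid when every link containing $v$ either meets $K$ or has no other member in $S$. Starting from $V$, proceed as follows.

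1. For each $t\le m$, detach the false literal of $A_t$ along $\{w_t,g\}$.
2. For $t=1,\dots,r$, detach $z_t$ along $\{g,y_t\}$, then $y_t$ along $\{f,w_t\}$, and then $w_t$ along $\{x,z_{t+1}\}$, where $x$ is a true literal of $A_t$.
3. Detach each true literal along $\{g\}$.

The list of links shows that each step is valid. The final node $\{g,z_{r+1},f\}$ splits at $z_{r+1}$, since no link contains both centres.

Detaching $v$ along $\{p,q\}$ also creates the node $\{v,p,q\}$. This node splits at $v$, because every link containing $p$ and $q$ contains $v$: in step 1 the only such link is $D_t$, and in step 2 there is none. So we obtain a 2-bounded tree of width 2.

*Necessary condition.* Take a 2-bounded tree of width at most 2. Call a node *good* if it contains $f$ and $g$, and its spine variables form a final segment of the spine. Let $S$ be a good node containing $w_m$. It is not a leaf, so it has a split $(L,K,R)$ in the tree.

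We claim that, after exchanging $L$ and $R$ if necessary, $KR$ is good and $L$ contains at most two spine variables. Moreover, $L$ contains none unless $K$ contains a spine variable.

If $K$ contains no spine variable, the whole segment lies on one side, say in $R$. Both centres are linked to $z_{r+1}$, so neither is in $L$, and the claim holds.

Otherwise at least one centre is outside $K$. The centres are joined in $S$ by three internally disjoint paths of two-element links: through $z_{r+1}$, through $z_r,y_r$, and through $z_{r-1},y_{r-1}$. Hence the centres outside $K$ lie on the same side, say in $R$. Two cases remain.

(a) $K$ consists of two spine variables. Every other spine variable of $S$ shares with a centre a link disjoint from $K$, namely $\{z_t,g\}$, $\{y_t,f\}$ or $D_t$. So it belongs to $R$.

(b) $K$ contains exactly one spine variable $p$. The part of the segment after $p$ lies on one side, and so does the part before $p$. The later part, if nonempty, contains $z_{r+1}$. It is therefore linked to both centres and lies in $R$. If the earlier part has at least three members, it contains some $z_t$ and some $y_{t'}$, and it lies in $R$ for the same reason.

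This proves the claim. Follow these good children from the root until reaching a node $S^*$ that omits $w_m$. At most two spine variables were lost in the last step, so $S^*$ contains $w_t$ and $z_{t+1}$ for all $t>m$.

For $t\le m$, consider the step at which $w_t$ was lost. We had $w_t\in L$, so neither literal of $A_t$ was in $R$. The separator contained a spine variable, so at most one of these literals was in $K$. Thus the literals in $S^*$ are consistent.

Finally, suppose that $S^*$ is disjoint from a clause $A_t$. The links $\{w_t,z_{t+1}\}$, $\{z_{t+1},g\}$ and $D_t$ then make $\{w_t,z_{t+1},g\}$ a knot of $S^*$, contrary to Proposition 4. So the literals in $S^*$ satisfy every clause. □

### 4.3. Unrestricted separators

Constructing a tree is a game in which one player chooses a split and the other chooses a child. With large separators, this game can simulate quantified Boolean formulas. The key is that two pairs of variables can be separated simultaneously in two ways. The first player thereby fixes the sum modulo 2 of two bits, and the second player then fixes the bits.

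It is PSPACE-complete to decide the truth of a formula

$$\Phi=\exists e_1\forall\alpha_1\cdots\exists e_m\forall\alpha_m\ \psi,$$

where $\psi$ is a conjunction of nonempty clauses of at most three literals [14]. Substitute $e_i=\alpha_i\oplus\beta_i$. Each clause now depends on at most six bits, so in polynomial time we obtain an equivalent conjunction $\varphi(\alpha,\beta)$ of distinct nonempty clauses of at most six literals.

Consider the following game. In round $i$, the first player chooses $e_i$, and the second player chooses $(\alpha_i,\beta_i)$ with $\alpha_i\oplus\beta_i=e_i$. The first player wins if $\varphi$ is satisfied. This player has a winning strategy exactly when $\Phi$ is true.

**The variables.** Fix $N\ge3$. For $i\le m$, the variables $a_i^0,a_i^1,b_i^0,b_i^1$ represent the literals $\alpha_i=0$, $\alpha_i=1$, $\beta_i=0$, $\beta_i=1$. Clauses of $\varphi$ are regarded as sets of these variables. We add variables $u_i^0,u_i^1$ for $i\le m$, and two *blocks* $B,C$ of $N$ variables each. Thus $n=6m+2N$. The variables form two *sides*:

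$$P=B\cup\{a_i^0,a_i^1,b_i^0,b_i^1:i\le m\},\qquad Q=C\cup\{u_i^0,u_i^1:i\le m\}.$$

The sets $\{a_i^0,a_i^1\}$ and $\{b_i^0,b_i^1\}$ are the *couples of rank $2i-1$*, and $\{u_i^0,u_i^1\}$ is the *couple of rank $2i$*. The *demands* of a couple of rank $j$ are the following subsets of the opposite side:

- each singleton contained in the block of the opposite side;
- if $j<2m$, each singleton contained in a couple of rank $j+1$;
- if $j=2m$, each clause of $\varphi$.

**The distribution.** Let $\pi_{\varphi,N}$ be the sum of the following modules:

- $\Delta(\{p,q\})$, for all $p\in P$ and $q\in Q$;
- $\Gamma(E\cup\{c,c'\},A)$, for every couple $E$, every demand $A$ of $E$, and all distinct $c,c'$ in the block on the same side as $E$.

Each module has at most eight rows, so the construction takes time polynomial in $N$ and the size of $\Phi$.

Let $L,R\neq\emptyset$. The modules of the first kind satisfy $I(L\mid K\mid R)$ exactly when no variable of $L$ is on the opposite side from a variable of $R$. This means that

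$$LR\subseteq P\quad\text{or}\quad LR\subseteq Q.\tag{2}$$

**Proposition 10.** *If the first player has a winning strategy, then $\pi_{\varphi,N}$ has a tree with at most $4^mn^2$ leaves, all of the form $\{p,q\}$ with $p\in P$ and $q\in Q$.*

**Proof.** All the partitions used below satisfy (2) and have $K\ne\emptyset$. In a module $\Gamma(T,A)$ of the second kind, $T$ and $A$ lie on opposite sides. By case 2 of Proposition 2(b), we need only examine those modules in which $T$ meets both $L$ and $R$, or $A$ meets both $L$ and $R$.

*First stage.* We perform steps $j=1,\dots,2m$. Before step $j$, each current node consists of $B$, $C$, all the couples of rank at least $j$, and one variable from each couple of smaller rank. The literals retained from these earlier couples record a partial play of the winning strategy.

If $j=2i-1$, let $e$ be the move prescribed by the strategy, and take

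$$L=\{a_i^0,b_i^{e}\},\qquad R=\{a_i^1,b_i^{1-e}\}.$$

The two children record the two possible replies. If $j=2i$, take $L=\{u_i^0\}$ and $R=\{u_i^1\}$. In both cases, $K$ is the rest of the node.

If $T$ meets both $L$ and $R$, its couple has rank $j$. Then $K$ meets $A$: the singleton demands lie in $K$, and for $j=2m$ the recorded play satisfies every clause. If $A$ meets both $L$ and $R$, then $A$ is a clause, $j$ is odd, and $T\subseteq C\cup\{u_m^0,u_m^1\}\subseteq K$. Either way, case 1 of Proposition 2(b) applies.

*Second stage.* We now have $4^m$ nodes. Each such node $S$ contains $C$ and one of $u_m^0,u_m^1$, and it contains no couple. Split off the variables of $S\cap P$ one at a time, with separator $S\cap Q$. In each resulting node $\{p\}\cup(S\cap Q)$, split off the variables of $S\cap Q$ one at a time, with separator $\{p\}$.

In all these splits, $K$ is the whole part of the current node on the side opposite to $LR$. So if $T$ meets both $L$ and $R$, then $A$ either meets $K$ or is disjoint from the node. Since the node contains no couple, case 1 or case 3 applies. If $A$ meets both $L$ and $R$, then $A$ is a clause and $K=S\cap Q$. Hence $|T-K|=1$, and case 1 applies. □

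The converse rests on the fact that a narrow tree must separate the couples in order of rank. Call a node *regular* if it contains $B\cup C$ and at least one couple. Its *rank* is the least rank of a couple that it contains. The root is regular, of rank 1.

**Proposition 11.** *In any tree for $\pi_{\varphi,N}$ of width less than $N$:*

1. *a node containing a couple and the block of its side meets every demand of that couple;*
2. *a regular node of rank $j$ contains all the couples of rank greater than $j$;*
3. *a regular node of rank $j<2m$ has two children, and each is regular of rank $j$ or $j+1$.*

**Proof.** (1) If the node were disjoint from a demand, the union of the couple and the block would be a knot with $N+2$ variables. This contradicts Proposition 4.

(2) This follows from (1) by induction on the rank.

(3) The node has more than $N$ variables, so it is not a leaf. It contains a couple of rank $j$ and a couple of rank $j+1$, and these lie on opposite sides. By Eq. (2), its split leaves one side untouched. So each child contains one of these two couples together with the block of its side. By (1), the child also contains the other block. Its rank is at most $j+1$, and it cannot be less than $j$. □

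**Proposition 12.** *If the second player has a winning strategy, then $\mathrm{wd}_\infty(\pi_{\varphi,N})\ge N$.*

**Proof.** Suppose that some tree has width less than $N$, and let $S_0$ be its root. For $i=1,\dots,m$, we construct a descendant $S_i$ of $S_{i-1}$ and bits $\alpha_i,\beta_i$ such that:

- $S_i$ is regular of rank $2i$;
- $S_i$ omits $a_t^{1-\alpha_t}$ and $b_t^{1-\beta_t}$ for all $t\le i$;
- the second player can win from the position $(\alpha_1,\beta_1,\dots,\alpha_i,\beta_i)$.

In round $i$, the second player has a winning reply to $e_i=0$ and a winning reply to $e_i=1$. These two pairs of bits have different sums modulo 2, so they agree in exactly one coordinate. Suppose that they agree in the first one; the other case is treated by exchanging the roles of $a_i$ and $b_i$. The replies are then $(\alpha_i,0)$ and $(\alpha_i,1)$ for some $\alpha_i$.

The node $S_{i-1}$ contains both couples of rank $2i-1$, either because it is the root or by Proposition 11(2). Descend from it, always choosing a child that contains $a_i^{\alpha_i}$. By Proposition 11(3) and the finiteness of the tree, we reach a regular node $S_i$ of rank $2i$. This node contains no couple of rank $2i-1$. So it omits $a_i^{1-\alpha_i}$, and it omits $b_i^{1-\beta_i}$ for some $\beta_i$. Either value of $\beta_i$ gives a winning reply, which completes the step.

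By Proposition 11(1), $S_m$ meets every clause of $\varphi$. All its literals are true under $(\alpha,\beta)$. Hence $\varphi$ is satisfied, although the second player has won. This is a contradiction. □

**Proposition 13.** *$\mathrm{WIDTH}_\infty$ is PSPACE-complete, and it is PSPACE-hard for crisp distributions and each fixed $k\ge2$. Moreover, for each fixed $0<\varepsilon<1$, it is PSPACE-hard to distinguish*

$$\mathrm{wd}_\infty(\pi)\le2\qquad\text{from}\qquad \mathrm{wd}_\infty(\pi)\ge \frac n2-n^{\varepsilon}.$$

*The last assertion holds even for crisp distributions that are the minimum of their two-dimensional marginals.*

**Proof.** Let $N$ be the maximum of $\lceil(3m)^{1/\varepsilon}\rceil$ and a sufficiently large constant depending on $\varepsilon$. Then $3m\le n^\varepsilon$, and

$$N=\frac n2-3m\ \ge\ \frac n2-n^\varepsilon>2.$$

Propositions 10 and 12 give the gap, and in particular hardness for $k=2$. Proposition 5 extends hardness to larger $k$, and Proposition 1 gives membership in PSPACE.

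It remains to check that $\pi_{\varphi,N}$ is the minimum of its marginals on the pairs $\{p,q\}$, with $p\in P$ and $q\in Q$. Take a configuration whose restrictions to all these pairs are possible. All its values have the same tag, so they belong to one module. If this module is $\Delta(\{p,q\})$, the configuration is clearly one of its rows. Otherwise the module is $\Gamma(T,A)$, with $A$ nonempty and on the side opposite to $T$. Each $a\in A$ carries a vector of even sum, and the pairs $\{t,a\}$ force this vector to coincide with the values on $T$. All other variables are constant in the module, so the configuration is again a row. □

The three cases are collected in the following table.

| Size of the separators | Complexity of $\mathrm{WIDTH}_s$ | Proposition |
|---|---|---|
| At most 1 | Polynomial; every exhaustive process is optimal | 8 |
| At most $s$, for fixed $s\ge2$ | NP-complete | 9 |
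| Unrestricted | PSPACE-complete | 13 |

## 5. Application to storage

### 5.1. The size of the tree

The Search algorithm of [3] computes marginals by visiting internal nodes, so these nodes are part of the data structure. Small leaves may require exponentially many of them, even if nodes with the same label are identified. This result needs no complexity assumption.

**Proposition 14.** *For each $m\ge3$ there is a crisp distribution on $n=8m$ variables, with polynomially many rows, that has a tree of width 2, but for which every tree of width less than $n/8$ has at least $2^{n/8}$ nodes with different labels.*

**Proof.** Use the construction of Section 4.3 with $N=m$ and with the tautological clauses $\{a_i^0,a_i^1\}$, $i\le m$. The first player wins, so Proposition 10 gives a tree of width 2.

Take any tree of width less than $m$ and any $\alpha\in\{0,1\}^m$. For $i=1,\dots,m$, descend until rank $2i$ is reached while retaining $a_i^{\alpha_i}$, as in the proof of Proposition 12. The final node omits every $a_i^{1-\alpha_i}$. By Proposition 11(1) it meets every clause, so it contains every $a_i^{\alpha_i}$. Different vectors $\alpha$ therefore give different labels. □

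### 5.2. The size of the tables

As in [3], the cost of a leaf is the number of entries in its full table, that is, the product of the sizes of its domains. The tags of Definition 4 make these domains grow with the instance. We can avoid this by keeping the tags in a few additional variables.

**Proposition 15.** *Fix $0<\varepsilon<1$. For crisp distributions on $n$ variables with at most eight values each, it is PSPACE-hard to distinguish between the following cases:*

*(a) Some tree has width $O(\log n)$ and total cost at most $2^{n^\varepsilon}$. Its cost is $n^{O(1)}$ if equal leaves share a table.*

*(b) Every tree has a leaf with at least $n/3$ variables and cost at least $2^n$.*

**Proof.** Choose $N$ as in Proposition 13, enlarging the constant if necessary. Let $V$ be the set of variables of $\pi_{\varphi,N}$, and let $M=|V|^{O(1)}$ be its number of modules. Give each variable of $V$ the domain $\{0,\dots,7\}$, and rename the values in each module accordingly.

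Add a set $U$ of $5\lambda$ binary variables, where $\lambda$ is the least positive integer such that

$$2^\lambda\ge M+5\lambda(|V|+5\lambda).$$

Then $|U|=O(\log|V|)$. By repeating each of $\lambda$ bits five times, we obtain $2^\lambda$ *codewords* on $U$ at mutual Hamming distance at least 5. Assign different codewords to the modules and to the pairs $(\tau,v)$ with $\tau\in U$ and $v\in UV-\tau$. Let $\pi^\circ$ be the crisp distribution with these rows:

- the rows of each module, extended by its codeword;
- for each pair $(\tau,v)$, the row that is 0 on $V$ and equals the codeword of the pair on $U$, together with the row obtained from it by exchanging 0 and 1 at $\tau$ and at $v$.

On $U$, each row is within distance 2 of its own codeword, and so at distance at least 3 from every other codeword.

Consider a split $(L,K,R)$ of a set containing $U$, and suppose that $\tau\in U\cap L$. Take $v\in R$. The two rows of $(\tau,v)$ agree on $K$. Mixing them requires a row in which $\tau$ has been changed and $v$ has not, at distance 1 from their codeword on $U$. There is no such row. By symmetry, we conclude that $U\subseteq K$.

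A value of $U$ selects one module, one single row, or nothing. Hence, when $U\subseteq K$, the statement $I(L\mid K\mid R)$ holds in $\pi^\circ$ exactly when $I(L\mid K-U\mid R)$ holds in every module. By Eq. (2) and induction from the root, every node of a tree meets both $P$ and $Q$, and every separator has $K-U\ne\emptyset$. Therefore the trees for $\pi^\circ$ are exactly those for $\pi_{\varphi,N}$, with $U$ added to every node.

Put $n=|V|+|U|$. If $\Phi$ is true, Proposition 10 gives a tree of width $2+|U|$, in which each leaf costs $64\cdot2^{|U|}=n^{O(1)}$. It has at most $n^2$ different leaves, and at most $4^mn^2\le2^{2n^\varepsilon/3}n^2$ leaves in all. Since $n$ is sufficiently large, (a) holds.

If $\Phi$ is false, every tree has a leaf containing at least $N$ variables of $V$. For our choice of $N$ we have $N\ge n/3$, so this leaf costs at least $8^N\ge2^n$. □

### 5.3. Other formalisms

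Definitions 1 and 2 also make sense for probability distributions, with stochastic conditional independence. They make sense for database relations too, where a split is a lossless decomposition of a projection into two smaller projections.

**Corollary 1.** *Propositions 8, 9, 14 and 15, and Proposition 13 without its last sentence, hold for relations given by their tuples. They also hold for probability distributions given by their rows and rational probabilities, with "crisp" replaced by "uniform on its rows".*

**Proof.** For crisp distributions, the mixing condition is the definition of an embedded multivalued dependency. This proves the assertion for relations.

Stochastic independence satisfies A2–A5 and can be tested in polynomial time on a list of rows. The upper bounds use nothing else.

For the lower bounds, make each distribution uniform on its rows. A failure of the mixing condition is a failure of stochastic independence. The three arguments in Proposition 2(b) establish stochastic independence as well, and they cover the positive cases of 2(c). Conditioning on a tag, or on a possible value of $U$ in Proposition 15, leaves the uniform distribution on one summand or on one row. So every distribution that we have constructed has the same splits in both formalisms. □

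## 6. Concluding remarks

The two versions of the method of de Campos and Huete behave very differently. With one conditioning variable, no choice affects the final width. With arbitrary conditioning sets, deciding whether two-dimensional leaves can be reached is PSPACE-complete, even when a factorization into two-dimensional marginals is already known. When such leaves can be reached, the derivation may need exponentially many different independence statements. The difficulty lies in the choice of splits, since each individual independence test is polynomial.

The hardness results concern distributions given by their rows. They carry over to any format into which such a list can be translated in polynomial time. They do not apply to a complete table: if every variable has at least two values, the table has at least $2^n$ entries, and dynamic programming over the subsets of $V$ is polynomial in its size. We have not determined the complexity when the domain size and the target width are both fixed, nor whether the lower threshold in Proposition 13 can be raised from nearly $n/2$ to nearly $n$.
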